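# The Complexity of Multi-Stage Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse learning with a concave penalty is commonly carried out by multi-stage convex relaxation, which solves a sequence of weighted Lasso problems. A few stages are known to suffice under sparse eigenvalue conditions, but the complexity of the method on general data has remained open. In this paper, we show that with the capped-$\ell_1$ penalty and $d$ features, the worst-case number of stages is $2^{\Theta(d)}$, even when the objective has a single local minimizer. Finding a local minimizer by any method is PLS-complete. Moreover, for the capped-$\ell_1$, SCAD, MCP and log-sum penalties, approximating the multi-stage solution within any prescribed additive error is PSPACE-hard. On the positive side, we bound the number of capped-$\ell_1$ stages without any statistical assumption. These bounds give polynomial smoothed complexity when there are at least as many samples as features, or when the ratio of the two tuning parameters is polynomially bounded.

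## 1. Introduction

Concave penalties reduce the bias that the Lasso imposes on large coefficients. Popular choices include SCAD (Fan and Li, 2001), MCP (C.-H. Zhang, 2010), log-sum (Candès et al., 2008) and capped-$\ell_1$ (T. Zhang, 2010). Global minimization with such penalties is strongly NP-hard (Chen et al., 2017). A standard response is to define the estimator by an algorithm: start from the Lasso, linearize the penalty at the current solution, solve the resulting weighted Lasso, and repeat. This procedure is called multi-stage convex relaxation (T. Zhang, 2010), local linear approximation (Zou and Li, 2008), or reweighted $\ell_1$ minimization.

The procedure is well understood for a sparse model with a well-behaved design. Logarithmically many stages, or fewer, then attain oracle accuracy (T. Zhang, 2010, 2013; Fan et al., 2014). Much less is known for general data. The capped-$\ell_1$ iteration terminates finitely (Le Thi et al., 2015), and points satisfying approximate optimality conditions can be found in time polynomial in the inverse accuracy (Liu et al., 2017). These results leave two basic questions open. Does the capped-$\ell_1$ iteration terminate in polynomially many stages? Can the estimator defined by the procedure be computed efficiently by any method?

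Similar questions have been answered for other learning algorithms. The Lasso path can be exponentially long (Mairal and Yu, 2012), but has polynomial smoothed complexity (Li and Singer, 2018). The $k$-means method can take exponential time (Vattani, 2011), has a PSPACE-complete output (Roughgarden and Wang, 2016), and has polynomial smoothed complexity (Arthur et al., 2011). These lower bounds do not apply to a method that solves an entire Lasso problem in each step. To our knowledge, no superpolynomial bound on the number of capped-$\ell_1$ stages was known, nor any hardness result for the multi-stage solution.

**Contributions**: We answer the first question negatively, and the second negatively unless P = PSPACE. We show that one capped-$\ell_1$ stage can execute one step of an arbitrary local search algorithm. This gives an exponential lower bound and the PLS-completeness of finding a local minimizer. A second construction extends PSPACE-hardness to penalties whose weights vary continuously. We also give upper bounds on the number of capped-$\ell_1$ stages and derive a smoothed analysis from them.

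**Notations**: We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. The $j$-th column of $X\ne0$ is $X_j$. Its smallest nonzero singular value is $\varsigma$, and $\kappa=\|X\|/\varsigma$. The indicator function is $I(\cdot)$, the all-ones vector is $\mathbf 1$, and $v_\pm=\max(\pm v,0)$ coordinatewise. Circuits consist of NOT gates and two-input AND gates. Rational inputs are written in binary.

**Organization**: Section 2 describes the formulation and the algorithm. Section 3 gives the upper bounds. Section 4 states the lower bounds, and Section 5 derives them from four lemmas, which are proved in the Appendix. Section 6 concludes.

## 2. The Formulation and the Optimization Algorithm

### 2.1 A Non-convex Formulation

Given $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, we consider
$$F(w)=\tfrac12\|Xw-y\|^2+\sum_{j=1}^d p(|w_j|).\tag{1}$$

**Assumption 1.** The penalty $p$ is concave and nondecreasing on $[0,\infty)$, with right derivative $\omega$. There are $\lambda>0$ and $\theta\ge0$ such that $\omega(0)=\lambda$, $\omega=\lambda$ on $[0,\theta)$, and one of the following holds:

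- **(C)** $\theta>0$ and $p(t)=\lambda\min(t,\theta)$.
- **(S)** For some $\mu>0$, $\omega(\theta+u)=\lambda-\mu u+O(u^2)$ for small $u\ge0$.

In the lower bounds, $p$ is fixed and $\lambda,\theta,\mu$ are rational.

Case (C) is the capped-$\ell_1$ penalty. Case (S) includes SCAD ($\theta=\lambda$, $\mu=1/(a-1)$), MCP ($\theta=0$, $\mu=1/a$), and $p(t)=\lambda a\ln(1+t/a)$ ($\theta=0$, $\mu=\lambda/a$).

### 2.2 Optimization Algorithm

**Algorithm 1: Multi-Stage Convex Relaxation.** Set $w^{(0)}=0$. For $\ell=1,2,\dots$, take $w^{(\ell)}$ to be a minimizer of
$$\tfrac12\|Xw-y\|^2+\sum_{j=1}^d\omega(|w_j^{(\ell-1)}|)\,|w_j|.\tag{2}$$

We call $w$ a *fixed point* if it minimizes (2) with its own weights. Every local minimizer of $F$ is a fixed point, because, up to a constant, (2) is a convex upper bound on $F$ that touches $F$ at that point.

### 2.3 Block Coordinate Descent

Under (C), let $\mathcal S_\ell=\{j:|w_j^{(\ell)}|\ge\theta\}$. The *number of stages* $T$ is the first $\ell\ge1$ with $\mathcal S_\ell=\mathcal S_{\ell-1}$, and the output is $\hat w=w^{(T)}$. We use the interpretation of the algorithm as alternating minimization (T. Zhang, 2010; Gong et al., 2012). Define
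$$\Psi(w,\mathcal S)=\tfrac12\|Xw-y\|^2+\lambda\sum_{j\notin\mathcal S}|w_j|+\lambda\theta|\mathcal S|,\qquad \Phi(\mathcal S)=\min_w\Psi(w,\mathcal S).$$
Then $F(w)=\min_{\mathcal S}\Psi(w,\mathcal S)$. The set $\mathcal S_\ell$ attains this minimum at $w^{(\ell)}$, and $w^{(\ell+1)}$ attains $\Phi(\mathcal S_\ell)$.

## 3. Convergence and Smoothed Analysis

### 3.1 Convergence Analysis

**Theorem 1.** Under (C), for every choice of minimizers in (2),
$$T\le\min\Big\{2^d,\ \ 1+\frac{2\|X\|^2\|y\|^2}{\lambda^2},\ \ 1+2d\kappa^2+\frac{4d\|X\|^2\theta}{\lambda}\Big\}.$$
If $X$ has full column rank, then also $T\le1+8d\kappa^2$.

**Proof.** The optimality of $w^{(\ell+1)}$ gives
$$F(w^{(\ell)})=\Psi(w^{(\ell)},\mathcal S_\ell)\ge\Phi(\mathcal S_\ell)+\tfrac12\|X(w^{(\ell)}-w^{(\ell+1)})\|^2.$$
A coordinate $j\in\mathcal S_\ell\setminus\mathcal S_{\ell-1}$ is nonzero and penalized at stage $\ell$, and unpenalized at stage $\ell+1$. Hence $|X_j^T(y-Xw^{(\ell)})|=\lambda$ and $X_j^T(y-Xw^{(\ell+1)})=0$. It follows that
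$$\Phi(\mathcal S_{\ell-1})\ge F(w^{(\ell)})\ge\Phi(\mathcal S_\ell)+\frac{\lambda^2|\mathcal S_\ell\setminus\mathcal S_{\ell-1}|}{2\|X\|^2}.\tag{3}$$
Returning to an earlier set after a change requires an insertion, which strictly lowers $\Phi$. Thus no set recurs before termination, and $T\le2^d$.

Since $\mathcal S_0=\emptyset$, there are at most as many deletions as insertions. Summing (3) gives
$$T\le1+4\|X\|^2H/\lambda^2,\qquad H=F(w^{(1)})-\inf F.$$
It remains to bound $H$. First, $H\le F(0)=\|y\|^2/2$.

Second, $\|X^T(y-Xw^{(1)})\|\le\lambda\sqrt d$, so the loss at $w^{(1)}$ exceeds the least squares loss by at most $\lambda^2d/(2\varsigma^2)$. Therefore $H\le\lambda^2d/(2\varsigma^2)+\lambda\theta d$.

Finally, suppose $X$ has full column rank, with least squares solution $\bar w$. Then $\|w^{(1)}-\bar w\|\le\lambda\sqrt d/\varsigma^2$. The penalty is $\lambda\sqrt d$-Lipschitz, so $F(w^{(1)})-F(\bar w)\le3\lambda^2d/(2\varsigma^2)$. For every $v$,
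$$F(\bar w+v)-F(\bar w)\ge\tfrac12\varsigma^2\|v\|^2-\lambda\sqrt d\,\|v\|\ge-\lambda^2d/(2\varsigma^2).$$
Thus $H\le2\lambda^2d/\varsigma^2$. ∎

### 3.2 Smoothed Analysis

**Corollary 2.** Let $X=\bar X+\nu Z$, where $\|\bar X\|\le1$, $0<\nu\le1$, and $Z$ has independent standard Gaussian entries. Let $0<\eta<1$ and $D=n+d+\ln(1/\eta)$. Under (C), with probability at least $1-\eta$, simultaneously for all $y,\lambda,\theta$,
$$T=O\Big(\frac{d^2D}{\nu^2\eta^2}+I(n<d)\,\frac{dD\theta}{\lambda}\Big).$$

**Proof.** Apply Fact B.2 to a square submatrix of order $\min(n,d)$. With probability at least $1-\eta/2$, the matrix $X$ has full rank and $1/\varsigma\le4.7\sqrt d/(\nu\eta)$. By the same fact, $\|X\|^2=O(D)$ with probability at least $1-\eta/2$. Theorem 1 now gives the claim. ∎

## 4. Complexity Lower Bounds

All our hard instances have full column rank, so their iterates are uniquely determined.

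**Theorem 3.** Fix any capped-$\ell_1$ penalty.

(a) For every $r\ge1$, there is an instance with $n,d=O(r)$ and $\kappa\le2^{O(r)}$ such that $F$ has exactly one local minimizer and $T=2^r+1$.

(b) Given rational $X$ and $y$, finding a local minimizer of $F$ is PLS-complete. The same holds for finding a fixed point.

**Theorem 4.** Fix any penalty satisfying Assumption 1. Given rational $X$, $y$, $R\ge1$ and an index $j$, it is PSPACE-hard to distinguish between the following cases:

- $0\le w_j^{(\ell)}\le\theta$ for every $\ell$;
- $w_j^{(\ell)}\ge\theta+R$ for all sufficiently large $\ell$.

Under (C), deciding whether $\hat w_j>\theta$ for a design of full column rank is PSPACE-complete.

**Remark.** Theorems 1 and 3 show that the worst-case number of stages is $2^{\Theta(d)}$. They also show that a polynomial dependence on $\kappa$ is necessary in any bound that is polynomial in $d$.

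**Remark.** Theorem 4 applies to every method of computing the multi-stage solution, including methods that skip stages. For MCP and log-sum, it is hard to tell whether a feature is never selected or ends with an arbitrarily large coefficient. In contrast, deciding whether $\min F$ is below a given value is in NP under (C), since one can guess $\mathcal S$. Thus, unless NP = PSPACE, the decision problem for the multi-stage solution is strictly harder than the one for the global minimum.

**Remark.** Theorem 3(b) concerns exact solutions. If Algorithm 1 is started from a least squares solution, then $\Phi$ can decrease by at most $\lambda\theta d$. Within $d/\epsilon+1$ stages, there is therefore a stage at which every coordinate that changes status has magnitude within $\epsilon\theta$ of $\theta$. Theorem 4 admits no such relaxation, because its gap $R$ is arbitrary.

## 5. Proof of Theorems 3 and 4

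We first reduce the task to designing a sequence of linear programs. We then give one design for each case of Assumption 1.

**Definition.** A *linear machine* consists of a nonempty bounded polyhedron
$$\mathcal P=\{z\in\mathbb R^N:Az=b,\ z\ge0\},$$
an affine cost $c:\mathbb R^N\to\mathbb R$, and an affine signal $s:\mathbb R^N\to\mathbb R^k$. All data are rational, and $A$ is an integer matrix with at most $N$ rows. Under (S), we require $s(z)\ge\mathbf 1$ on $\mathcal P$. The coordinate $z_1$ is called the *flag*.

Write $L_g(z)=c(z)+g^Ts(z)$. An *$\epsilon$-step from $g$* is a pair $(z,\sigma)$ with
$$z\in\mathcal P,\qquad L_g(z)\le\min_{\mathcal P}L_g+\epsilon,\qquad\|\sigma-s(z)\|_\infty\le\epsilon.$$
Under (C), put $G(\sigma)_j=I(\sigma_j<0)$ and $g^{(0)}=\mathbf 1$. Under (S), put $G(\sigma)=-\sigma$ and $g^{(0)}=0$. An *$\epsilon$-run* is a sequence in which $(z^{(\ell)},\sigma^{(\ell)})$ is an $\epsilon$-step from $g^{(\ell-1)}$ and $g^{(\ell)}=G(\sigma^{(\ell)})$.

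Let $\Delta\ge1$ bound the absolute subdeterminants of $A$. A *size bound* is a number $U\ge2$ that is at least each of the following: $k$, $N\Delta$, the sum of the absolute values of all linear coefficients of $c$ and $s$, and $1+\max_{\mathcal P}(\|z\|+\|s(z)\|_\infty)$. A size bound can be computed in polynomial time.

**Lemma 5.** Given a linear machine and $0<\epsilon\le1/8$, one can construct in polynomial time rational $X,y$ and $\tau>0$ with the following properties. The design has full column rank, $d=N+k$, $n=O(d)$ and $\kappa\le(U/\epsilon)^{O(1)}$. Split $w$ into $N$ auxiliary and $k$ control coordinates, and put $\sigma(w)=(w_{\rm ctl}-\theta\mathbf 1)/\tau$.

(i) There are points $z^{(\ell)}$ such that $(z^{(\ell)},\sigma(w^{(\ell)}))$ is an $\epsilon$-run. Under (C), $\mathcal S_\ell$ consists of the control coordinates with $g_j^{(\ell)}=0$.

(ii) Under (C), for each fixed point $w$ there is an $\epsilon$-step $(z,\sigma(w))$ from $G(\sigma(w))$. Moreover, $G(\sigma(w))$ determines $w$.

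(iii) Given $R\ge1$, one can append a coordinate $w_0$ so that the design keeps full column rank and the iterates still give an $\epsilon$-run. If $z_1^{(\ell)}\le1/8$ for all $\ell$, then $0\le w_0^{(\ell)}\le\theta$ for all $\ell$. If $z_1^{(\ell)}\ge7/8$ for all large $\ell$, then $w_0^{(\ell)}\ge\theta+R$ for all large $\ell$.

Lemma 5 lets us work with hard linear constraints. To evaluate circuits, we use their classical linear encoding (Valiant, 1982), homogenized as in disjunctive programming (Balas, 1979). The *cone* of a circuit has a variable $t$ and a variable $v_i\in[0,t]$ for each wire. A NOT gate with input $i$ and output $o$ imposes $v_o=t-v_i$. An AND gate with inputs $i,j$ imposes
$$v_i+v_j-t\le v_o\le\min(v_i,v_j).$$
We write $\mathrm{in}_j$ for the variables of the input wires.

**Lemma 6.** Suppose the circuit has $m$ gates, and wire $i$ has value $C_i(x)$ on input $x\in\{0,1\}^r$. Then every point of the cone satisfies
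$$|v_i-tC_i(x)|\le2^m\sum_{j=1}^r|\mathrm{in}_j-tx_j|.$$

In particular, $t=1$ and a Boolean input determine all the wires, while $t=0$ switches the circuit off.

Call a pair of circuits $\mathrm{val}:\{0,1\}^r\to\{0,\dots,2^q-1\}$ and $\mathrm{next}:\{0,1\}^r\to\{0,1\}^r$ a *descent pair* if every $x$ satisfies either $\mathrm{next}(x)=x$ or $\mathrm{val}(\mathrm{next}(x))<\mathrm{val}(x)$.

**Lemma 7.** Under (C), given a descent pair with $m$ gates, one can construct in polynomial time a machine and $\epsilon\le1/8$ with $k=2r$, $N=O(m+r)$ and $U/\epsilon\le2^{O(m+r+q)}$, such that the following holds.

For $g\in\{0,1\}^{2r}$, view $\mathbf 1-g=(x^1,x^2)$ as two registers. Call the register with smaller $\mathrm{val}$ the *leader*, choosing the first in a tie. For every $\epsilon$-step $(z,\sigma)$ from $g$, passing to $G(\sigma)$ preserves the leader and overwrites the other register with $\mathrm{next}(\text{leader})$. The flag is within $\epsilon$ of the leader's first bit.

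Alternating between two copies of a circuit is a standard idea in PLS reductions (Schäffer and Yannakakis, 1991). Our implementation relies on the jump of $\omega$ at $\theta$, which gives weak and strong signals the same effect. Under (S) there is no jump. We instead drive the computation with a clock, an idea used for symmetric neural networks by Orponen (1996).

**Lemma 8.** Under (S), given a circuit $f:\{0,1\}^r\to\{0,1\}^r$, one can construct in polynomial time a machine and $\epsilon\le1/8$ such that the following holds. In every $\epsilon$-run, the flag at stage $\ell$ is within $1/8$ of the first bit of the iterate $f^{\,\min(\ell,\,2^{r+1}-1)-1}(0)$.

### 5.1 Proof of Theorem 3

Apply Lemmas 7 and 5 to a descent pair, and let $x_\ell=\mathrm{next}^\ell(0)$. Initially both registers hold $0$. By induction, after stage $\ell$ they hold $x_{\ell-1}$ and $x_\ell$ in some order, and the leader holds $x_\ell$.

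At any fixed point, Lemma 5(ii) shows that the registers hold a leader $x$ and $\mathrm{next}(x)$. Since $\mathrm{val}(x)\le\mathrm{val}(\mathrm{next}(x))$, we have $\mathrm{next}(x)=x$.

(a) Identify strings with integers, and take $\mathrm{next}(x)=\min(x+1,2^r-1)$ and $\mathrm{val}(x)=2^r-1-x$. These circuits have $O(r)$ gates. The registers change at each of the first $2^r$ stages and never again, so $T=2^r+1$. At a fixed point both registers hold $2^r-1$, so the fixed point is unique by Lemma 5(ii). The function $F$ is continuous and coercive, and hence has exactly one local minimizer.

(b) Finding $x$ with $\mathrm{next}(x)=x$ for a descent pair is PLS-complete (Fact B.3). Every fixed point of our instance reveals such an $x$, and so does every local minimizer. This proves hardness.

For membership, consider local search on $\Phi$, where a move inserts or deletes one index. The value $\Phi(\mathcal S)$ and a minimizer $w$ are computable in polynomial time (Fact B.3). Distinct values differ by at least $2^{-\mathrm{poly}}$, so they can be scaled and rounded to integer costs with the same order.

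Let $\mathcal S$ be locally optimal. Then $|w_j|\ge\theta$ on $\mathcal S$ and $|w_j|\le\theta$ outside $\mathcal S$, since otherwise a move lowers $\Psi(w,\cdot)$. Suppose $|w_j|=\theta$. Moving $j$ preserves $\Psi(w,\cdot)$, but changes the required value of $|X_j^T(y-Xw)|$ from $0$ to $\lambda$ or conversely. Then $w$ is no longer optimal and $\Phi$ strictly decreases, a contradiction.

All the inequalities are therefore strict, and $F=\Psi(\cdot,\mathcal S)$ near $w$. Hence $w$ is a local minimizer and a fixed point. ∎

### 5.2 Proof of Theorem 4

Consider a circuit $f:\{0,1\}^r\to\{0,1\}^r$ that never changes the first bit from $1$ to $0$. Deciding whether some iterate $f^t(0)$ has first bit $1$ is PSPACE-hard: let $f$ advance a space-bounded Turing machine, with the first bit recording acceptance. If the bit ever becomes $1$, it does so by time $2^r-1$.

Under (S), apply Lemma 8. Under (C), apply Lemma 7 to pairs $(x,i)$ with $0\le i<2^r$. Put $\mathrm{val}(x,i)=2^r-1-i$. Let $\mathrm{next}(x,i)=(f(x),i+1)$ if $i<2^r-1$, and let it fix the other pairs.

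In both cases, the flag is always at most $1/8$ on a negative instance, and is eventually at least $7/8$ on a positive instance. Lemma 5(iii) completes the reduction.

Under (C) with full column rank, Algorithm 1 terminates and can be simulated while storing only the current set $\mathcal S_\ell$ between stages. This gives membership in PSPACE. ∎

## 6. Conclusions

We have shown that multi-stage convex relaxation can simulate any polynomial-space computation, for each of the standard concave penalties in Assumption 1. For the capped-$\ell_1$ penalty, it needs exponentially many stages in the worst case, and finding any local minimizer is PLS-complete. Such behavior requires badly scaled or badly conditioned instances.

Our smoothed analysis does not cover the regime in which $n<d$ and both $\theta/\lambda$ and $\|y\|/\lambda$ are superpolynomial. That regime, and a smoothed analysis under (S), remain open.

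## Appendix

## A. Proofs of Lemmas 5 to 8

### A.1 Proof of Lemma 5

We include $w_0$ throughout. The instance for (i) and (ii) is obtained by deleting every term that involves it.

**Construction.** Let $K$ be the least power of $4$ with $K\ge8U^3/\epsilon$. Put $\tau=K^{-C}$ and $\beta=K^{-3C}$, where $C$ is a sufficiently large integer depending only on $p$. Set $(\alpha,\chi)=(\lambda\tau,0)$ under (C), and $(\alpha,\chi)=(\mu\tau^2,1)$ under (S).

By Assumption 1 and the monotonicity of $\omega$, the difference $\lambda-\omega(\theta+u)$ is at least a positive constant times $\min(u,1)$. We may therefore choose an integer power $\rho\le1$ of $4$, of order $1/R$, with
$$\lambda-\omega(\theta+u)\ge\rho\min(u,R)\qquad(u\ge0).\tag{4}$$

Use the coordinates $w_{\rm aux}=(\alpha K/\lambda)\zeta$ and $w_{\rm ctl}=\theta\mathbf 1+\tau\sigma$. Up to an additive constant, let $\frac12\|Xw-y\|^2$ equal
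$$\alpha\Big[K^2\|A\zeta-b\|^2+K^2\|\sigma-s(\zeta)\|^2+\frac{\|\zeta\|^2}{K}+c(\zeta)-K\mathbf 1^T\zeta\Big]-\chi\lambda\tau\mathbf 1^T\sigma+\frac\rho2\Big(w_0-\theta-\frac\lambda\rho-\beta(2\zeta_1-1)\Big)^2.$$

The fixed rational $2\lambda$, or $2\mu$, is a sum of four rational squares. The quadratic part is thus $\frac12\|Xw\|^2$ for an explicit rational $X$ with $O(d)$ rows. It is positive definite. Without $w_0$, its eigenvalues lie between $K^{-O(1)}$ and $K^{O(1)}$, which gives the bound on $\kappa$. Since $X$ has full column rank, a rational $y$ realizes the linear part.

**One stage.** Let the weights in (2) be $\omega_i\in[0,\lambda]$. For control coordinates, define $\tilde g_j=(\omega_j-\chi\lambda)\tau/\alpha$.

Replace $|w_j|$ by $w_j$ on the control coordinates. This can only lower the objective, and leaves it unchanged where $w_{\rm ctl}\ge0$. It therefore suffices to study the minimizer of the modified problem and to verify that it has $w_{\rm ctl}>0$.

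Minimizing over $\sigma$ gives $\sigma=s(\zeta)-\tilde g/(2K^2)$. Minimizing over $w_0$ leaves a $2\lambda\beta$-Lipschitz function $h(\zeta_1)$. For any $g$, the remaining objective divided by $\alpha$ is, up to a constant,
$$L_g(\zeta)+E(\zeta)+\|\zeta\|^2/K+K^2\|A\zeta-b\|^2+2K\|\zeta_-\|_1,\tag{5}$$
where
$$E(\zeta)=(\tilde g-g)^Ts(\zeta)-K\sum_{i\in{\rm aux}}(1-\omega_i/\lambda)|\zeta_i|+h(\zeta_1)/\alpha.$$
Suppose that
$$\|g\|_\infty\le U,\qquad\|\tilde g\|_\infty\le2U,\qquad E\text{ is }K^{-1}\text{-Lipschitz for }\|\cdot\|_\infty.\tag{6}$$

Let $\zeta$ minimize (5), and put $\delta=\max(\|A\zeta-b\|_\infty,\|\zeta_-\|_\infty)$. By Fact B.1, some $z\in\mathcal P$ has $\|z-\zeta\|_\infty\le U\delta$. The function $L_g$ is $2U^2$-Lipschitz for $\|\cdot\|_\infty$. Comparing (5) at $\zeta$ and at a minimizer of $L_g$ over $\mathcal P$ gives
$$L_g(z)-\min_{\mathcal P}L_g+\min(K^2\delta^2,2K\delta)\le3U^3\delta+2U^2/K.$$
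If $K\delta\ge2$, this inequality would give $K\delta\le2U^2/K<2$. Hence $\delta<2/K$, and
$$L_g(z)-\min_{\mathcal P}L_g\le\frac{8U^3}K\le\epsilon,\qquad\|\zeta-z\|_\infty\le\epsilon,\qquad\|\sigma-s(z)\|_\infty\le\frac{2U^2}K+\frac U{K^2}\le\epsilon.$$
Thus $(z,\sigma)$ is an $\epsilon$-step from $g$, and $\|\zeta\|_\infty,\|\sigma\|_\infty\le U$. The control coordinates are positive: under (C) because $\tau U<\theta$, and under (S) because $\sigma\ge(1-\epsilon)\mathbf 1$.

**Part (i).** We verify (6) inductively, with $g=g^{(\ell-1)}$. The last term of $E$ always has Lipschitz constant $O(\beta/\alpha)=O(K^{-C})$. At the first stage all weights are $\lambda$, so $\tilde g=g^{(0)}$ and the other terms vanish.

At later stages, use the bounds just proved for the preceding iterate. Under (C), its auxiliary coordinates have magnitude at most $\tau KU<\theta$. Their weights equal $\lambda$, and $\tilde g=G(\sigma)$ exactly. This also identifies $\mathcal S_\ell$.

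Under (S), we have $\|\tilde g-G(\sigma)\|_\infty=O(\tau U^2)$, and $1-\omega_i/\lambda=O(\alpha KU)$ on auxiliary coordinates. The first two terms of $E$ then have Lipschitz constants $O(\tau U^3)$ and $O(\alpha K^2U^2)$. In both cases, (6) holds for large $C$.

**Part (ii).** Under (C), take arbitrary weights in $[0,\lambda]$. The unmodified objective (2), divided by $\alpha$, equals
$$K^2\|A\zeta-b\|^2+K^2\|\sigma-s(\zeta)\|^2+\|\zeta\|^2/K$$
plus a $K^{O(1)}$-Lipschitz function of $(\zeta,\sigma)$. Comparison with $(z,s(z))$, for any $z\in\mathcal P$, shows that its minimizer has $\|\zeta\|+\|\sigma\|\le K^{O(1)}$. These exponents do not depend on $C$.

For large $C$, every fixed point therefore has auxiliary coordinates of magnitude less than $\theta$ and positive control coordinates. Its weights are determined by $g=G(\sigma(w))$, and they satisfy (6). The one-stage analysis gives the required step. Strict convexity shows that the weights determine $w$.

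**Part (iii).** Soft thresholding gives
$$w_0^{(\ell)}=\Big(\theta+\beta(2\zeta_1^{(\ell)}-1)+\frac{\lambda-\omega(w_0^{(\ell-1)})}\rho\Big)_+.$$
If the flag is always at most $1/8$, then $2\zeta_1^{(\ell)}-1\le-1/2$. By induction, $w_0^{(\ell)}$ lies in $[0,\theta)\cup\{0\}$ and its weight stays equal to $\lambda$.

If the flag is eventually at least $7/8$, then eventually $2\zeta_1^{(\ell)}-1\ge1/2$. From then on, $u_\ell=w_0^{(\ell)}-\theta$ is positive, and (4) gives $u_{\ell+1}\ge\beta/2+\min(u_\ell,R)$. Hence $u_\ell\ge R$ for all large $\ell$. ∎

### A.2 Proof of Lemma 6

Put $e_i=|v_i-tC_i(x)|$. A NOT gate preserves this error. If an AND gate has true value $1$, then $e_o=t-v_o\le e_i+e_j$. If its true value is $0$, then some input $i$ has true value $0$, and $e_o=v_o\le v_i=e_i$. Each gate therefore at most doubles the largest error so far. ∎

In the next two proofs, we put the polyhedron in standard form by adding slack variables and clearing denominators. The flag is an additional variable defined by an equation.

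### A.3 Proof of Lemma 7

**Construction.** Take two copies $a\in\{1,2\}$ of the cone of the circuit $(\mathrm{val},\mathrm{next})$, and impose $t^1+t^2=1$. Write $\bar a$ for the other copy. Let $\mathrm{out}^a_j$ be the variables of the output wires of $\mathrm{next}$. Let $\mathrm{val}^a$ be the binary-weighted sum of the output wires of $\mathrm{val}$. The flag is $\mathrm{in}^1_1+\mathrm{in}^2_1$. Put
$$M=1+2^m\big(2(r+1)2^q+r\big),\qquad\epsilon=1/(8M),$$
$$s^a_j=M(2\,\mathrm{in}^a_j-t^a)+(2\,\mathrm{out}^{\bar a}_j-t^{\bar a}),$$
$$c=(r+1)\sum_a\big(2\,\mathrm{val}^a+(a-1)t^a\big)-\tfrac12\sum_{a,j}s^a_j.$$
There are $O(m+r)$ constraints, each with boundedly many bounded coefficients. Hadamard's inequality gives the stated size bound.

**The linear program.** Let $g^a_j=1-x^a_j$ and $D^a=\sum_j|\mathrm{in}^a_j-t^ax^a_j|$. For $x\in\{0,1\}$ and $v\in[0,t]$,
$$(\tfrac12-x)(2v-t)=|v-tx|-t/2.$$
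Consequently, on $\mathcal P$,
$$L_g+\frac{r(M+1)}2=\sum_a\Big[(r+1)\big(2\,\mathrm{val}^a+(a-1)t^a\big)+MD^a+\sum_j|\mathrm{out}^a_j-t^ax^{\bar a}_j|\Big].\tag{7}$$
Define
$$V_a=(r+1)\big(2\,\mathrm{val}(x^a)+a-1\big)+\|\mathrm{next}(x^a)-x^{\bar a}\|_1.$$
By Lemma 6 and the choice of $M$, the $a$-th bracket in (7) is at least $t^aV_a+D^a$. The right-hand side of (7) equals $V_a$ when $t^a=1$ and copy $a$ carries the true wire values on input $x^a$.

Now let $a$ be the leader. The last term in the definition of $V_a$ lies in $[0,r]$, so $V_{\bar a}\ge V_a+1$. Every $\epsilon$-step therefore satisfies
$$t^{\bar a}+D^a\le\epsilon.$$

**The new registers.** By this inequality and Lemma 6,
$$|\sigma^a_j-M(2x^a_j-1)|\le2M\epsilon+2\epsilon<1,$$
$$|\sigma^{\bar a}_j-(2\,\mathrm{next}(x^a)_j-1)|\le(M+1)t^{\bar a}+2^{m+1}D^a+\epsilon\le2M\epsilon+\epsilon<1.$$
The signs of $\sigma^a$ thus encode $x^a$, and those of $\sigma^{\bar a}$ encode $\mathrm{next}(x^a)$. The flag differs from $x^a_1$ by at most $D^a+t^{\bar a}\le\epsilon$. ∎

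### A.4 Proof of Lemma 8

**The clock.** We use the tent-map expansion of the square function (Yarotsky, 2017), relaxed to inequalities in the manner of Ben-Tal and Nemirovski (2001). Let $q=r+1$ and $\Lambda(u)=\min(2u,2-2u)$. Introduce $\xi\in[0,2^q-1]$. For $e\in\{0,1\}$, introduce a chain of variables with
$$u^e_0=2^{-q}(\xi+e),\qquad0\le u^e_i\le\Lambda(u^e_{i-1})\quad(1\le i\le q),$$
and put $Q_e=4^q\big(u^e_0-\sum_{i=1}^q4^{-i}u^e_i\big)$.

Let $\varphi(u)=u-u^2$ and $\psi(u)=(u+\varphi(u))/4$. Then $\varphi=\psi\circ\Lambda$, and $\psi$ is strictly increasing on $[0,1]$. Hence $\varphi(u^e_{i-1})\ge(u^e_i+\varphi(u^e_i))/4$. Iterating gives
$$Q_e\ge(\xi+e)^2+\varphi(u^e_q).$$
Therefore the affine function $Q=(Q_0+Q_1-2\xi-1)/2$ satisfies
$$Q\ge\xi^2.\tag{8}$$
Equality holds exactly when $\xi$ is an integer and all the upper bounds in both chains are tight.

When equality holds, $(u^e_{q-1},u^e_q)$ equals $(0,0)$, $(\frac12,1)$, $(1,0)$, $(\frac12,1)$ for $\xi+e\equiv0,1,2,3\pmod 4$, respectively. Define four variables $t^a$, indexed by $a\in\mathbb Z_4$, by
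$$t^{-e}=1-u^e_{q-1}-u^e_q/2,\qquad t^{2-e}=u^e_{q-1}-u^e_q/2\qquad(e=0,1).$$
Equality in (8) then implies $t^a=I(\xi\equiv a\bmod4)$.

**The registers.** For each $a\in\mathbb Z_4$, attach a copy of the cone of $f$ with scale variable $t^a$. This defines $\mathcal P$. The flag is $\sum_a\mathrm{in}^a_1$. Register $a$ consists of the $2r$ nonnegative quantities
$$\mathrm{in}^a_j+\mathrm{out}^{a-1}_j\qquad\text{and}\qquad t^a+t^{a-1}-\mathrm{in}^a_j-\mathrm{out}^{a-1}_j.$$
Let $\pi(z)$ list all four registers. For a large integer $M$, set
$$s(z)=\mathbf 1+(M\xi,\pi(z)),\qquad c(z)=M^2(Q/2-\xi)+\mathbf 1^Ts(z)+\tfrac12\sum_{a,j}\mathrm{in}^a_j.$$

**The exact run.** For an integer $i\in[1,2^q-1]$ and a string $x$, let $z[i,x]$ be the point with $\xi=i$, tight chains, and input $x$ in the active copy $a=i\bmod4$. At this point, register $a$ is $(x,\mathbf 1-x)$, register $a+1$ is $(f(x),\mathbf 1-f(x))$, and the other registers vanish.

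For $g=-s(z[i,x])$, up to a constant,
$$L_g(z)=M^2\big(Q/2-(i+1)\xi\big)-\pi(z[i,x])^T\pi(z)+\tfrac12\sum_{a,j}\mathrm{in}^a_j.\tag{9}$$
For $g=0$, the leading term is the same with $i=0$. In either case, the remaining terms vary by at most $M2^{\mathrm{poly}}$ over $\mathcal P$.

The polyhedron $\mathcal P$ does not depend on $M$, and distinct vertex values of $Q/2-(i+1)\xi$ differ by at least $2^{-\mathrm{poly}}$ (Fact B.1). We can thus choose $M=2^{\mathrm{poly}}$ so that, for every $i$, every minimizer of $L_g$ minimizes the leading term. By (8), this forces $\xi=\min(i+1,2^q-1)$ and tight chains.

On this face, only one copy is active. Write $v\in[0,1]^r$ for its input and $\mathrm{out}$ for its output. Up to constants, the remaining objective is as follows.

- At the first stage it is $\frac12\|v\|_1$, which forces $v=0$.
- If $i<2^q-1$, only register $a+1$ contributes to the inner product in (9). The objective is $\|v-f(x)\|_1+\frac12\|v\|_1$, which forces $v=f(x)$.
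- If $i=2^q-1$, it is $\|v-x\|_1+\|\mathrm{out}-f(x)\|_1+\frac12\|v\|_1$, which forces $v=x$.

In each case, Lemma 6 determines the remaining wires. The exact run therefore has a unique minimizer at every stage, namely $z[i,f^{i-1}(0)]$ with $i=\min(\ell,2^q-1)$.

**Errors do not accumulate.** Let $g_*$ and $z_*$ be the input and the minimizer at any stage of the exact run. Their bit lengths are polynomially bounded, uniformly over the stages. Every other vertex is suboptimal by at least $2^{-\mathrm{poly}}$. Taking convex combinations, we obtain a single $B=2^{\mathrm{poly}}\ge1$ such that
$$L_{g_*}(z)-L_{g_*}(z_*)\ge(2/B)\|z-z_*\|_\infty\qquad(z\in\mathcal P).$$

Take $\epsilon=1/(8B^2U^2)$, and suppose that $\|g-g_*\|_\infty\le1/(BU)$. Then $L_g-L_{g_*}$ is $B^{-1}$-Lipschitz. Hence every $\epsilon$-step from $g$ satisfies
$$\|z-z_*\|_\infty\le B\epsilon\le1/8,\qquad\|\sigma-s(z_*)\|_\infty\le\epsilon+UB\epsilon\le1/(BU).$$
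The hypothesis on $g$ therefore holds at the next stage. It holds at the first stage, where $g=g_*$, and induction proves the lemma. ∎

## B. Results from the Literature

**Fact B.1** (Schrijver, 1986, Chapter 10). Let $\mathcal P=\{z\in\mathbb R^N:Az=b,\ z\ge0\}$ be nonempty, where $A$ is an integer matrix whose absolute subdeterminants are at most $\Delta$, with $\Delta\ge1$. Every $\zeta$ is within $\ell_\infty$-distance $N\Delta\max(\|A\zeta-b\|_\infty,\|\zeta_-\|_\infty)$ of $\mathcal P$. This is Theorem 10.5 there, with a zero objective. Also, the vertices of a rational polyhedron have bit length polynomial in its description.

**Fact B.2** (Sankar et al., 2006; Davidson and Szarek, 2001). If $Y$ is a fixed $k\times k$ matrix plus independent $N(0,\nu^2)$ entries, then $\Pr(\|Y^{-1}\|\ge t)\le2.35\sqrt k/(t\nu)$. If $Z$ is an $n\times d$ standard Gaussian matrix, then $\Pr(\|Z\|\ge\sqrt n+\sqrt d+t)\le e^{-t^2/2}$.

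**Fact B.3** (Johnson et al., 1988; Kozlov et al., 1980). Given circuits $\mathrm{val}$ and $\mathrm{next}$, finding $x$ with $\mathrm{val}(\mathrm{next}(x))\ge\mathrm{val}(x)$ is PLS-complete. Redefining $\mathrm{next}(x)=x$ at these points gives a descent pair. A feasible rational convex quadratic program that is bounded below has a rational minimizer computable in polynomial time.
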